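# The Price of Layerwise Distance Adaptation: An Exponential Lower Bound under Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon needs a radius for every layer. Distance-Free Muon learns their common scale from stochastic gradients once their ratios are fixed. We show that, in the worst case, the ratios cannot be learned efficiently from the same feedback.

Let $J$ be even, $2\le T\le e^{J/16}/20$ and $0<\sigma\le1$. Consider any randomized algorithm that sees only gradients with fresh Gaussian noise of level $\sigma$. There is a smooth star-convex objective on $J$ matrix layers for which, with probability at least $4/5$, all $T$ of its queries have suboptimality $\Omega(L/\log(JT))$. Here $L$ is the smoothness constant for the right radii. Given those radii, Muon attains $O(L/T)$ up to a term that vanishes with $\sigma$. The layers have width $O(T\log(JT))$, and the radii differ by a factor $\mathrm{poly}(JT/\sigma)$.

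With sufficiently accurate oracle answers, any one of four changes makes the cost polynomial in $J$ and independent of width: loss values, convexity, known single-layer smoothness constants, or Euclidean layers. For stationarity of general smooth non-convex objectives, the exponential lower bound holds already with scalar layers.

## 1 Introduction

Muon moves each weight matrix along the output of a linear minimization oracle (LMO) for the spectral norm (Jordan et al., 2024). How far each matrix moves is a separate choice. In the theory, this choice appears as the weights of a product norm (Large et al., 2024; Pethick et al., 2025; Riabinin et al., 2025).

For a given norm, Kovalev (2025) proves star-convex guarantees that use the distance to a minimizer. Distance-Free Muon (Anonymous, 2026) removes that input and retains the rate $\widetilde O(T^{-1/3})$. It thereby learns one of the $J$ scales of a $J$-layer model. The other $J-1$ are supplied with the norm. This leaves a question:

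> *Can stochastic gradients also determine how the radius should vary across layers, at a cost polynomial in the number of layers?*

A single scale can be found by a logarithmic number of trial runs. A sweep over $J$ scales takes exponentially many, so this is where adaptation has the most to offer. We prove that, in the worst case, it cannot avoid an exponential cost.

**Why does star-convexity matter?** For a convex function, the gradient at the end of a step bounds the change in the loss from above. Star-convexity provides no such bound for a general step. A layer that is moved on too large a scale can cross many thin, steep regions that no query lands on. The observed gradients then need not resemble the gradient field of any regular function. We make them resemble a game in which two layers keep overtaking each other.

**Contributions.**

1. **An exponential lower bound under star-convexity.** For sufficiently wide spectral-norm layers with widely separated radii, every gradient-only algorithm needs $e^{\Omega(J)}$ queries on problems that tuned Muon solves in $O(J)$. The noise level may be known and arbitrarily small, provided it is positive (Theorem 3.1).
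2. **A non-convex counterpart.** Reaching a constant gradient norm, measured with the right radii, needs $e^{\Omega(J)}$ noisy gradients even when each layer is a scalar (Theorem 4.1).
3. **Upper bounds that locate the obstruction.** The four changes in Table 1 each restore polynomial cost. Grid search matches the exponential dependence on $J$ on the hard family, up to the constant in the exponent. A Euclidean method matches the dependence on width, up to polylogarithmic factors (Section 5).

Table 1: Queries to reach a point with suboptimality $\varepsilon$. Upper bounds assume sufficiently accurate answers. The notation $\widetilde O$ hides logarithms, including that of the ratio between radii.

| Objective | Layer norm | Available besides gradients | Queries |
|---|---|---|---|
| Star-convex | Any | The radii | $O(L/\varepsilon)$ |
| Star-convex | Any | Loss values | $\widetilde O(J^3L/\varepsilon)$ |
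| Star-convex | Any | Single-layer smoothness constants | $\widetilde O(J^3L/\varepsilon)$ |
| Convex | Any | No layerwise information | $\widetilde O(J^3L/\varepsilon)$ |
| Star-convex | Euclidean | No layerwise information | $\widetilde O(J^5L/\varepsilon)$ |
| **Star-convex** | **Spectral, wide** | **No layerwise information** | $e^{\Omega(J)}$ **at** $L/\varepsilon=O(J)$ |

## 2 Problem Setup and Oracle Information Pattern

A point $x=(x^{(1)},\dots,x^{(J)})$ of the finite-dimensional space $\mathcal E$ has $J$ layers. Each layer carries a norm with $\|z\|\le\|z\|_2\le\rho\|z\|$. Euclidean layers have $\rho=1$. For $d\times d$ matrices with the spectral norm, $\rho=\sqrt d$.

Radii $D\in[1/M,1]^J$, where $M\ge2$, define the dual pair

$$\|x\|_D=\max_j\frac{\|x^{(j)}\|}{D_j},\qquad \|g\|_{D,*}=\sum_jD_j\|g^{(j)}\|_*.$$

**Assumption 2.1** (Smoothness for the radii $D$). For all $x,y\in\mathcal E$,
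$$\|\nabla f(x)-\nabla f(y)\|_{D,*}\le L\|x-y\|_D.$$

**Assumption 2.2** (Stochastic gradient oracle). A query at $x$ returns $\nabla f(x)+\zeta$. The noise $\zeta$ is a fresh, centered, isotropic Gaussian vector with $\mathbb E\|\zeta\|_2^2=\sigma^2$.

This is a special case of the unbiased bounded-variance oracle of Anonymous (2026), so our lower bounds apply to that model.

**Assumption 2.3** (Star-convexity). There is a global minimizer $x^\star$ with $\|x^\star\|_D\le1$ such that
$$f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle\qquad\text{for all }x.$$

The reference point is the origin. With this normalization, $L$ plays the role of smoothness times squared distance.

**Information available to the algorithm.** A *gradient-only algorithm* chooses each query $x_k$ as a measurable function of a random seed and the earlier answers. Queries may lie anywhere in $\mathcal E$, computation is unrestricted, and the output counts as a query. The algorithm may know $J$, $L$, $M$, $\sigma$, $T$ and the layer norms. It is not given $D$.

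## 3 Layerwise Radii under Star-Convexity

### 3.1 From a Gradient Oracle to a Game

Group the layers into pairs. A fair coin makes one layer of each pair *active*, with radius $1$. Its partner is *passive*, with radius $1/M$. The problem is easy once the passive layers are frozen.

The observed gradients treat the two layers symmetrically. There is a sequence of hidden directions $v_1,v_2,\dots$. If one layer has advanced along $v_i$, its partner's gradient asks the partner to advance along $v_{i+1}$. As in the game of naming the larger number, one of the two is always behind.

The objective charges the active layers that are behind. To lower it substantially, an algorithm must guess most of the coins or exhaust the hidden directions. The spectral geometry allows the sequence to be long, because one matrix of norm one can satisfy all these demands at once.

The field just described is not a gradient field. We realize it up to a tiny error, outside thin strips, by adding staircases in the passive layers. Their curvature is large, but Assumption 2.1 discounts it by the passive radius.

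### 3.2 Lower Bound

**Theorem 3.1** (Exponential cost of unknown radii). *There is an absolute constant $C$ with the following property. Let $J$ be even, let $T$ be an integer with $2\le T\le e^{J/16}/20$, and let $0<\sigma\le1$. There are*
$$d\le CT\log(JT),\qquad L\le C\log(JT),\qquad M\le(JT/\sigma)^C,$$
*depending only on $J,T,\sigma$, such that the following holds. For every gradient-only algorithm, some $f$ on $(\mathbb R^{d\times d})^J$ and some $D\in\{1,1/M\}^J$ satisfy Assumptions 2.1 and 2.3 with spectral layer norms, and under Assumption 2.2,*
$$\Pr\Big[\min_{k\le T}f(x_k)-f(x^\star)\ge\tfrac1{4000}\Big]\ge\tfrac45 .$$

**Corollary 3.2** (No polynomial rate). *For no $a>0$ can a gradient-only algorithm guarantee, under Assumptions 2.1–2.3 with $d\times d$ spectral layers, expected suboptimality at most*
$$\mathrm{poly}\big(J,L,\log(MdT)\big)\,\big(T^{-a}+\sqrt{Jd}\,\sigma\big).$$

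*Proof.* Take
$$J=2\lceil8\log(20T)\rceil,\qquad\sigma=T^{-3}.\tag{1}$$
Then $J$, $L$ and $\log(MdT)$ are $O(\log T)$. The proposed bound tends to zero, contradicting Theorem 3.1. **Q.E.D.**

In particular, the guarantee of Distance-Free Muon has no extension to unknown layer weights with overhead polynomial in $J$ and $\log M$.

**From the game to a star-convex objective.** The main difficulty is to keep star-convexity at every point, including inside the strips. Three devices do this.

- The demands made by a passive layer depend only on its direction, apart from an increasing cutoff near zero. Their staircases therefore never descend along a ray from $x^\star$.
- A hidden convex term compensates the remaining staircases, so that they too rise along these rays, up to a negligible error.
- The artificial gradients are switched off wherever few active layers are behind. Everywhere else, those layers supply enough slack to pay for them.

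Appendix C gives the proof.

## 4 Extension to General Non-Convex Objectives

Without star-convexity, the game can simply rotate, and no hidden directions are needed.

**Theorem 4.1** (Stationarity with scalar layers). *Let $J,T,\sigma$ be as in Theorem 3.1. There is $M\le(JT/\sigma)^C$ such that the following holds. For every gradient-only algorithm, some $f:\mathbb R^J\to\mathbb R$ with $f(0)-\inf f\le3$ and some $D\in\{1,1/M\}^J$ satisfy Assumption 2.1 with $L=2$, and under Assumption 2.2,*
$$\Pr\Big[\min_{k\le T}\|\nabla f(x_k)\|_{D,*}\ge\tfrac18\Big]\ge\tfrac45 .$$

## 5 Upper Bounds

Call a gradient answer *$\nu$-accurate* if its error in each layer has dual norm at most $\nu$. Call a loss value $\nu$-accurate if its error is at most $\nu$. This section assumes $\nu$-accurate answers.

Under Assumption 2.2, Chebyshev's inequality shows that $N$ gradient answers are all $10\rho\sigma\sqrt N$-accurate with probability at least $0.99$. Averaging repeated queries reduces $\sigma$ when needed.

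### 5.1 Known Radii and Grid Search

Let $x_0=0$, $\beta_k=2/(k+2)$ and $y_k=(1-\beta_k)x_k$. Let $G$ be the gradient answer at $y_k$. Choose $s_j\in\arg\min_{\|s\|\le1}\langle G^{(j)},s\rangle$, and regard $s_j$ as an element of $\mathcal E$ supported on layer $j$. The following baseline is the usual Frank–Wolfe estimate (Jaggi, 2013; Kovalev, 2025).

**Proposition 5.1.** *Under Assumptions 2.1 and 2.3, the update $x_{k+1}=y_k+\beta_k\sum_jD_js_j$ satisfies*
$$f(x_K)-f(x^\star)\le4L/K+2J\nu.$$

This is Muon with weight decay and no momentum. Rounding the radii up to powers of two multiplies $L$ by at most four. Hence one of $(1+\log_2M)^J$ runs has essentially this guarantee. On the hard family, $2^{J/2}$ runs suffice.

### 5.2 Certifying Descent in One Layer

Let $\mathcal G$ consist of $0$ and the powers of two in $[1/(KM),2J]$.

**Algorithm 1** Layer search

1. For $k=0,\dots,K-1$, form $y_k$ and $s_1,\dots,s_J$ as above.
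2. Compute a score $U(j,\eta)$ for every layer $j$ and every $\eta\in\mathcal G$.
3. Set $x_{k+1}=y_k+\eta s_j$ for a pair with the smallest score.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.3 hold, and use one of the following scores.*

- *(a) With loss values $\widehat f$, use $U=\widehat f(y_k+\eta s_j)-\widehat f(y_k)$.*
- *(b) If $f$ is convex, use $U=\eta(\langle G',s_j\rangle+\nu)$, where $G'$ is a gradient answer at $y_k+\eta s_j$.*
- *(c) If the smallest Lipschitz constant $L_j$ of $\nabla_jf$ with respect to layer $j$ is known, use $U=\eta(\langle G,s_j\rangle+\nu)+L_j\eta^2/2$.*

*Then Algorithm 1 makes $O(KJ\log(JKM))$ queries, and*
$$f(x_K)-f(x^\star)\le20J^2L/K+4(J+K)\nu .$$
*If $f$ only satisfies Assumption 2.1 and is bounded below, score (a) with $y_k=x_k$ gives*
$$\min_{k<K}\|\nabla f(x_k)\|_{D,*}\le\frac{J\,(f(0)-\inf f+4L)}{\sqrt K}+8J\sqrt K\,\nu .$$

### 5.3 Euclidean or Narrow Layers

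**Theorem 5.3.** *Let Assumptions 2.1 and 2.3 hold, with $0<\varepsilon\le L$ and $\nu\le\varepsilon/(4J\rho)$. A gradient-only algorithm with input $L/\varepsilon$ queries a point of suboptimality below $\varepsilon$ within*
$$O\big(\rho^2J^5(L/\varepsilon)\log M\big)\ \text{queries.}$$

Consider the parameters (1) and a constant target below $1/4000$. Here $\rho^2=d=O(T\log T)$, so Theorems 3.1 and 5.3 show that the gradient-only complexity is $\widetilde\Theta(d)$. The best gradient-only method thus pays the full cost of replacing the spectral norm by the Frobenius norm.

On the same problems, known radii need $O(\log d)$ queries, and accurate loss values need $O(\log^5d)$. On convex problems with the same parameters, $O(\log^5d)$ gradients suffice.

## 6 Related Work

**Muon and layerwise scales.** The star-convex guarantees of Kovalev (2025) and Anonymous (2026) take the norm as given. Our results are consistent with them and show that this input cannot be removed cheaply. Pot et al. (2026) identify the tuning of layer radii as a remaining difficulty and study their transfer across model sizes empirically.

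**Adaptation to an unknown geometry.** For smooth strongly convex functions on $\mathbb R^n$, Kunstner et al. (2023) compete with the best diagonal preconditioner within a factor $\sqrt{2n}$. Martínez-Rubio & Orabona (2026) compete with the best of $k$ given geometries on smooth convex functions, using $\widetilde O(T+k)$ gradients. Theorems 3.1 and 5.2(b) show that convexity and star-convexity are exponentially different for layerwise adaptation. This contrasts with the Euclidean case with exact values and gradients, where their complexities agree up to a logarithm (Hinder et al., 2020).

**Lower bounds for parameter-free methods.** Carmon & Hinder (2024), Attia & Koren (2024), and Khaled & Jin (2024) study the price of not knowing a few scalars, such as the distance and the noise scale. Here those scalars are known. Chewi et al. (2023) show that function values can help exponentially in finding stationary points in one dimension. Their separation concerns the dependence on accuracy, while ours concerns the number of unknown scales.

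**Origins of the techniques.** Several ingredients have earlier sources.

- Revealing hidden directions one at a time is classical (Nemirovski, 1994; Guzmán & Nemirovski, 2015).
- Hiding a random partition behind a symmetric oracle follows Feige et al. (2011).
- Alberti (1991) showed that a vector field can agree with a gradient outside a set of small measure. Our staircases use this idea.
- The larger-number game is a known obstruction in learning and game theory (Hanneke et al., 2021).
- The halving step in Theorem 5.3 resembles the rescaling of Chubanov (2015).

To our knowledge, realizing such a game by a globally smooth star-convex function is new.

## 7 Conclusion and Limitations

In Muon's geometry, stochastic gradients suffice to learn a common radius under star-convexity, but learning one radius per layer can take exponentially many queries. Accurate loss values remove the exponential cost.

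The lower bounds are worst-case statements and make no claim about neural-network losses. At the longest horizon, the ratio $M$ is exponential in $J$, as is the width in Theorem 3.1. The proofs need positive noise drawn afresh at each query. They do not cover exact gradients or repeated evaluation of one sample. Grid search and Theorem 5.3 guarantee a good query without identifying it. We have not optimized the constants or the powers of $J$.

## A Guide to the Supplement

Appendix B contains the tools shared by both lower bounds. Appendix C proves Theorem 3.1. Appendix D proves Theorem 4.1 and can be read first as a short example. Appendix E proves the upper bounds.

Constants in $O(\cdot)$ are absolute. The symbol $B$ denotes a quantity bounded by $(JT)^{O(1)}$. It may change between occurrences and never depends on $\sigma$ or on the parameter $\tau$ below.

## B Hiding the Active Layers

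Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\chi'\le2$.

**Roles.** Split the layers into $n=J/2$ fixed pairs. Independent fair coins select the active layer $u_r$ and the passive layer $w_r$ of pair $r$. Their radii are $1$ and $1/M$.

**Staircases.** Put
$$\lambda=\frac1{20JT(T+2)},\qquad\tau=\sigma(JT)^{-C_1},\qquad M=\frac{(JT)^{C_2}}{\tau},$$
where $C_1,C_2$ are sufficiently large absolute constants.

Let $S_1$ be the smooth $1$-periodic function equal to $s-\lambda-\chi(1+s/\lambda)$ on $[0,1]$. Draw an independent uniform phase $\varphi\in[0,1)$, and define
$$S(s)=\tau S_1(s/\tau+\varphi),\qquad H(s)=s-S(s).$$
Then
$$-2\tau\le S\le0,\qquad1-2/\lambda\le S'\le1,\qquad|S''|\le B/\tau.\tag{2}$$
So $H$ is nondecreasing and $s\le H(s)\le s+2\tau$.

Call $s$ *regular* if $S'(s)=1$, equivalently $H'(s)=0$. A fixed number is regular with probability at least $1-\lambda$.

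**Ideal runs.** Given vector fields $V_1,\dots,V_T$, the *ideal run* of an algorithm answers its $k$th query by $V_k(x_k)+\zeta_k$.

**Lemma B.1** (Coupling). *Let $f$, a set $\mathcal X$, and $V_1,\dots,V_T$ be jointly random and independent of the seed and noise. Suppose that, with probability at least $17/20$, every ideal query satisfies $x_k\in\mathcal X$ and*
$$\|\nabla f(x_k)-V_k(x_k)\|_2\le\frac{\sigma}{20T\sqrt{\dim\mathcal E}}.\tag{3}$$
*Then, for some realization of $(f,\mathcal X)$, all real queries lie in $\mathcal X$ with probability at least $4/5$.*

*Proof.* Condition on the random objects and give both runs the same seed. While their histories agree, couple their next answers maximally.

At a query satisfying (3), the two Gaussian laws have total variation distance at most $1/(20T)$. The probability that the runs first separate at such a query is therefore at most $1/20$. Subtract this from $17/20$ and average over the realizations. **Q.E.D.**

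Our ideal runs will be independent of the roles and the phase. We use two consequences.

- **(R)** Suppose that, at each ideal query, one layer of every pair is marked without using the roles. By Hoeffding's inequality, at least $n/4$ marked layers are active at every query, except with probability $Te^{-n/8}\le1/20$.
- **(P)** Suppose that at most $J(T+2)$ numbers are attached to each ideal query without using the phase. By a union bound, all of them are regular, except with probability $1/20$.

## C Star-Convex Lower Bound: Full Construction and Proof

We build the objective with layers in $(\mathbb R^d,\ell_\infty)$. To obtain matrix layers, apply it to their diagonals. Taking the diagonal does not increase the norm. On diagonal matrices, the spectral and nuclear norms are the $\ell_\infty$ and $\ell_1$ norms. Hence Assumptions 2.1 and 2.3 carry over. Off-diagonal entries of the answers are pure noise in both runs.

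### C.1 Construction

Set
$$\delta=\tfrac1{400},\qquad\delta_0=\tfrac\delta{64},\qquad m=\big\lceil2\delta_0^{-2}\log(40JT^2)\big\rceil,\qquad d=(T+1)m .$$

Draw $u^\star\in\{\pm1\}^d$ uniformly, independently of the roles and phase. Split the coordinates into groups $0,\dots,T$ of size $m$. Let $v_i$ equal $u^\star/m$ on group $i$ and zero elsewhere. Put $t_i(y)=\langle v_i,y\rangle$ and $t=(t_0,\dots,t_T)$. Then
$$t_i(u^\star)=1,\qquad|t_i(y)|\le\|y\|_\infty .$$

Let $p$ be the smallest even integer that is at least $\log_2d$, and write $|\cdot|$ for the $\ell_p$ norm. A vector with at most $d$ entries satisfies $\|y\|_\infty\le|y|\le2\|y\|_\infty$. The negative part $z_-=\max\{-z,0\}$ is taken entrywise.

**Functions of one layer.** Define
$$\psi(a)=\int_a^\infty\big(1-\chi(s/\delta)\big)\,ds .$$
This function is convex and nonincreasing. It has slope $-1$ for $a\le\delta$ and vanishes for $a\ge2\delta$. It satisfies $\delta-a\le\psi(a)\le(2\delta-a)_+$. Set

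$$\kappa(y)=1-\chi(|y|/8),\qquad P(y)=\delta^{-1}\big|(t(y)+\delta\mathbf 1)_-\big|^2,\qquad Q(y)=10^6(|y|-2)_+^2,$$

$$h_{-1}=0,\qquad h_i=\kappa\,\psi(t_i)\quad(0\le i\le T),\qquad W=\kappa P+Q,$$

$$\mu(y)=\sqrt{\tau^2+|t(y)_-|^2}-\tau .$$

**Demands.** For $y\ne0$, let
$$a_0=1,\qquad a_l(y)=\chi\Big(\frac{t_l(y)}{\delta_0|y|}\Big)\quad(1\le l<T).$$
Define $\omega_{-1}(y)=1-\chi(|y|/\delta_0)$, $\omega_0=1$, and
$$\omega_i(y)=\chi(|y|/\delta_0)\,a_{i-1}(y)\prod_{l=i}^{T-1}\big(1-a_l(y)\big),\qquad1\le i\le T,$$
with $\omega_i(0)=0$ for $i\ge1$.

The products telescope, so $\sum_{i=-1}^T\omega_i=2$. Each $a_l$ is constant on rays from zero. Hence $\omega_i$ is nondecreasing on those rays for $i\ge0$. Sums over $i$ run from $-1$ to $T$ unless indicated.

**Being behind.** Define $\alpha(y,y')\in[0,2]$ by
$$\alpha(y,y')=\chi(|y|/4)+\big(1-\chi(|y|/4)\big)\sum_{i=0}^T\omega_i(y')\big(1-\chi(4t_i(y)/\delta)\big).$$
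Put
$$A(x)=\frac1n\sum_{r=1}^n\alpha(u_r,w_r),\qquad\theta(x)=\chi(10A(x)).$$

**The objective.** Let
$$F(u,w)=\sum_iH(\omega_i(w))\,h_i(u)+W(u)+W(w)+2\mu(w),$$
$$Z(u,w)=\sum_i\omega_i(u)\,S\big(h_i(w)-\mu(w)\big),$$
and
$$f(x)=\frac1n\sum_{r=1}^n\big[F(u_r,w_r)+\theta(x)Z(u_r,w_r)\big].\tag{4}$$
Note that $|Z|\le4\tau$. Let $x^\star$ have $u_r=u^\star$ and $w_r=0$ for all $r$. Then $\|x^\star\|_D=1$.

### C.2 Basic Inequalities

For $c\in\{0,u^\star\}$, write $\partial_cg(y)=\langle\nabla g(y),y-c\rangle$. Derivatives are measured with respect to $\ell_\infty$.

**Lemma C.1** (Derivative bounds).

1. *The functions $h_i$ and their gradients are $O(1)$. The gradients of $h_i$ and $W$ are $O(p)$-Lipschitz.*
2. *The first and second derivatives of $\omega_i$ and $\alpha$ are bounded by $B$. So is $\partial_c$ of these functions, in either argument.*
3. *The gradient of $\mu$ is $O(1)$ and $O(p/\tau)$-Lipschitz.*

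*Proof.* The functions $|z|^2/2$ and $|z_-|^2/2$ are convex and continuously differentiable. Off their zero sets, Hölder's inequality bounds their Hessian forms in direction $\Delta$ by $(p-1)|\Delta|^2$. Their gradients are therefore $O(p)$-Lipschitz, and the Hessian of $|y|$ is $O(p/|y|)$.

Parts 1 and 3 now follow from the chain rule, since $\kappa$ is supported in $|y|\le16$ and is constant on $|y|\le8$.

For part 2, $\omega_i$ is constant on $|y|\le\delta_0$. Elsewhere it is a product of at most $T+1$ factors in $[0,1]$, each with first and second derivatives $O(p)$. Also $\partial_0\omega_i=0$ for $|y|\ge2\delta_0$. This bounds $\partial_0\omega_i$, and hence $\partial_{u^\star}\omega_i$. Finally, $\alpha$ is constant for $|y|\ge8$ and depends on $y'$ only through the $\omega_i$. **Q.E.D.**

**Lemma C.2** (Active layer). *Fix $w$, and let $\Phi(u)=\sum_iH(\omega_i(w))h_i(u)+W(u)$. Then*
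$$\Phi(u)\ge\tfrac\delta2\alpha(u,w),\qquad\partial_{u^\star}\Phi(u)-\Phi(u)\ge\tfrac12\alpha(u,w).$$

*Proof.* Let $c\in\{0,u^\star\}$. We have $\partial_c|y|\ge|y|-2$. We also have $\partial_c(-t_i-\delta)=t_i(c)-t_i\ge-t_i-\delta$. Therefore
$$\partial_cQ\ge2Q,\qquad\partial_cP\ge2P.\tag{5}$$

The derivative $\partial_c\kappa$ vanishes outside the shell $8\le|y|\le16$. On this shell,
$$|\partial_c\kappa|\le5,\qquad\psi(t_i)\le17,\qquad P\le400\cdot32^2,\qquad Q\ge36\cdot10^6.\tag{6}$$
The weights $H(\omega_i(w))$ sum to at most $3$. So $Q/2$ exceeds the total size of the terms containing $\partial_c\kappa$. The product rule and (5) give
$$\partial_{u^\star}\Phi-\Phi\ge\kappa\sum_{i\ge0}H(\omega_i(w))\big[\psi'(t_i)(t_i-1)-\psi(t_i)\big]+Q/2 .$$

Each bracket is nonnegative by convexity. If $t_i\le\delta/2$, the bracket is at least $1-2\delta$, and $\psi(t_i)\ge\delta/2$.

For $|u|\le4$, we have $\kappa=1$ and $\alpha\le\sum_{i\ge0}\omega_i(w)\mathbf 1\{t_i\le\delta/2\}$. Both claims follow from $H(s)\ge s$. For $|u|>4$, they follow from $Q\ge4\cdot10^6$ and $\alpha\le2$. **Q.E.D.**

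**Lemma C.3** (Passive layer). *For all $u,w$ and all $i$, with $W,h_i,\mu$ evaluated at $w$,*
$$\partial_0W\ge W,\qquad\partial_0\mu\ge\mu,\qquad\partial_0(h_i-\mu)\le\tau,\tag{7}$$
$$\partial_0W-W+\sum_i\omega_i(u)\,\partial_0h_i-2\mu\ge-9\delta.\tag{8}$$

*Proof.* By (5) and (6), $\partial_0W-W\ge\kappa P+Q/2\ge0$.

With $q=|t(w)_-|$,
$$\partial_0\mu=\frac{q^2}{\sqrt{\tau^2+q^2}}\ge\mu\ge q-\tau .$$
Since $\partial_0\kappa\le0$ and $a\psi'(a)\le a_-$, we have $\partial_0h_i\le q$. This proves (7).

For (8), first let $|w|\le8$. Then $\kappa=1$ and $\partial_0h_i\ge-2\delta$. Moreover,
$$2\mu\le2\big|(t+\delta\mathbf 1)_-\big|+4\delta\le P+5\delta .$$
The weights sum to two, so the left side of (8) is at least $P-4\delta-(P+5\delta)$.

If $|w|>8$, then $\partial_0h_i\ge-90$ by (6), and $2\mu\le4|w|$. The term $Q/2\ge10^6|w|$ dominates both contributions. **Q.E.D.**

### C.3 Star-Convexity and Smoothness

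**Lemma C.4.** *For every realization, $f(x^\star)=0$, the point $x^\star$ is a global minimizer, and Assumption 2.3 holds. Moreover,*
$$f(x)\ge\tfrac\delta2A(x)-4\tau.\tag{9}$$

*Proof.* Lemma C.2 and $|Z|\le4\tau$ give (9).

If $A\le1/10$, then $\theta=0$ and every remaining term of (4) is nonnegative. If $A>1/10$, the right side of (9) is positive. At $x^\star$, the terms $h_i(u^\star)$, $W(u^\star)$, $W(0)$, $\mu(0)$ and $A$ all vanish. Thus $\min f=f(x^\star)=0$.

Let a dot denote differentiation along $x-x^\star$. This acts as $\partial_{u^\star}$ on active layers and as $\partial_0$ on passive layers.

Differentiating the factors $H(\omega_i(w))$ contributes a nonnegative amount to $\dot F$. Indeed, $H'\ge0$, $h_i\ge0$, $h_{-1}=0$, and $\partial_0\omega_i\ge0$ for $i\ge0$. Lemma C.2, (7) and $0\le\theta\le1$ therefore give
$$\dot F-F\ge\tfrac12\alpha+\theta\big[\partial_0W-W+2\partial_0\mu-2\mu\big](w).\tag{10}$$

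By (2), every $a\le\tau$ satisfies $S'(s)\,a\ge a-2\tau/\lambda$ for all $s$. Apply this with $a=\partial_0(h_i-\mu)$, using (7). The terms containing $\dot\omega_i(u)$ have size at most $B\tau$. Hence
$$\dot Z\ge\sum_i\omega_i(u)\,\partial_0h_i(w)-2\partial_0\mu(w)-B\tau.\tag{11}$$

Multiply (11) by $\theta$ and add (10). The terms $\partial_0\mu$ cancel, and (8) applies to what remains. Averaging over the pairs gives
$$\dot f-f\ge\tfrac12A-\theta(9\delta+B\tau)-4\tau\big(\theta+|\dot\theta|\big).$$

If $A\le1/10$, then $\theta=\dot\theta=0$ and the right side is nonnegative. Otherwise, Lemma C.1 gives $|\dot\theta|\le B$. The right side is then at least $1/20-9/400-B\tau>0$. **Q.E.D.**

**Lemma C.5.** *Assumption 2.1 holds with a constant $L=O(p)=O(\log(JT))$ that does not depend on the realization.*

*Proof.* First fix all passive layers. The weights $H(\omega_i(w_r))$ are nonnegative and sum to at most $3$. By Lemma C.1, the average of the $F$ terms has an $O(p)$-Lipschitz gradient in the active layers.

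In $\theta Z$, no argument of $S$ depends on an active layer. Its second derivatives in the active layers are therefore at most $B\tau\le1$.

By Lemma C.1 and (2), the two mixed Lipschitz constants and the passive-passive constant are at most $B/\tau$. Passing to $\|\cdot\|_D$ multiplies each of them by at most $1/M$. Thus $L\le O(p)+1+3B/(\tau M)=O(p)$. **Q.E.D.**

### C.4 What the Oracle Reveals

Define
$$V(y,y')=\sum_i\omega_i(y')\nabla h_i(y)+\nabla W(y).$$
Let $\mathbf V$ be the field equal to $(V(y,y'),V(y',y))/n$ on each pair $(y,y')$. It does not depend on the roles or the phase.

**Lemma C.6.** *Suppose that $A(x)\ge1/4$ and that all numbers $\omega_i(w_r)$ and $h_i(w_r)-\mu(w_r)$ are regular. Then*
$$\|\nabla f(x)-\mathbf V(x)\|_2\le B\tau .$$

*Proof.* We have $\theta=1$ near $x$. At the listed numbers, $H'=0$ and $S'=1$. Since the weights sum to two,
$$n\nabla_{w_r}f=\nabla W(w_r)+2\nabla\mu(w_r)+\sum_i\omega_i(u_r)\big(\nabla h_i-\nabla\mu\big)(w_r)=V(w_r,u_r).$$
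For the active layer,
$$n\nabla_{u_r}f-V(u_r,w_r)=\sum_i\Big[S\big(h_i(w_r)-\mu(w_r)\big)\nabla\omega_i(u_r)-S(\omega_i(w_r))\nabla h_i(u_r)\Big].$$
This has norm at most $B\tau$. **Q.E.D.**

For $1\le k\le T$, call a layer $y$ *$k$-blind* if $|t_l(y)|\le\delta_0|y|$ for all $l\ge k$.

**Lemma C.7** (One layer is behind). *If $y$ and $y'$ are $T$-blind, then*
$$\max\{\alpha(y,y'),\alpha(y',y)\}\ge1 .$$

*Proof.* We have $\alpha(y,y')\ge1$ whenever $|y|\ge8$ or the sum in the definition of $\alpha$ is at least one. If $|y|\le2\delta_0$, the term $i=0$ of that sum equals one. We may therefore assume that both norms lie in $(2\delta_0,8)$.

Now $(\omega_i(y))_{i=1}^T$ and $(\omega_i(y'))_{i=1}^T$ are probability vectors. Let $I$ and $I'$ be the smallest indices in their supports. By symmetry, assume $I\le I'$.

Since $\omega_I(y)>0$, we have $a_l(y)<1$ for $I\le l<T$. Together with $T$-blindness, this gives
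$$t_l(y)\le2\delta_0|y|\le\delta/4\qquad\text{for all }l\ge I.$$
These indices contain the support of $(\omega_i(y'))_{i=1}^T$. The sum defining $\alpha(y,y')$ is therefore at least one. **Q.E.D.**

### C.5 Proof of Theorem 3.1

Let $V_k$ be the field $\mathbf V$ computed with $v_l$ replaced by zero for every $l>k$.

Suppose all layers of $x$ are $k$-blind. Then $a_l=0$ for $l\ge k$, so $\omega_i=0$ for $i>k$. On the support of $\kappa$, the indices $l\ge k$ have $|t_l|\le16\delta_0<\delta$ and contribute to neither $P$ nor $\nabla P$. Both statements remain true after the replacement. Hence $V_k(x)=\mathbf V(x)$.

Consider the ideal run with the fields $V_1,\dots,V_T$. It is independent of the roles and the phase. Its $k$th query is also independent of $v_k,\dots,v_T$. For any layer $y$ of this query and any $l\ge k$, Hoeffding's inequality gives
$$\Pr\big[|t_l(y)|>\delta_0|y|\big]\le2e^{-m\delta_0^2/2}.$$
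There are at most $JT^2$ such events. By the choice of $m$, all layers of $x_k$ are $k$-blind for every $k$, except with probability $1/20$.

In each pair, mark a layer with the larger value of $\alpha$ against its partner, breaking ties by index. Lemma C.7 and (R) give $A(x_k)\ge1/4$ for every $k$, outside a further event of probability $1/20$.

By (P), all the numbers in Lemma C.6 are regular, outside a third such event.

Thus, with probability at least $17/20$, every ideal query satisfies
$$\|\nabla f(x_k)-V_k(x_k)\|_2\le B\tau,\qquad f(x_k)\ge\frac\delta8-4\tau\ge\frac1{4000}.$$
For large $C_1$, the first inequality implies (3). Apply Lemma B.1 with $\mathcal X=\{f\ge1/4000\}$. Lemmas C.4 and C.5 verify the assumptions. **Q.E.D.**

## D Proof of the Non-Convex Lower Bound

Use the roles and staircases of Appendix B with scalar layers. Define
$$V(y,y')=\cos(y-y'+\pi/4),\qquad F(u,w)=\sin\big(u-H(w)+\pi/4\big)+S(w)V(w,u),$$
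and let $f=\frac1n\sum_rF(u_r,w_r)$.

Both $|F|$ and $|\partial_{uu}F|$ are at most $1+2\tau$. The other second derivatives are at most $B/\tau$. Hence $f(0)-\inf f\le3$, and Assumption 2.1 holds with $L=2$.

Direct differentiation gives $|\partial_uF-V(u,w)|\le4\tau$ everywhere. If $w$ is regular, it also gives $|\partial_wF-V(w,u)|\le2\tau$.

In every round, use the ideal field $(V(y,y'),V(y',y))/n$ on each pair. By (P), inequality (3) holds at all ideal queries, except with probability $1/20$.

Since $V(y,y')^2+V(y',y)^2=1$, each pair has a layer with $|V|\ge1/\sqrt2$. Mark such a layer. By (R), outside a further event of probability $1/20$, every ideal query satisfies
$$\|\nabla f(x_k)\|_{D,*}\ge\frac1{4\sqrt2}-4\tau\ge\frac18 .$$
Lemma B.1 proves Theorem 4.1. **Q.E.D.**

## E Proofs of the Upper Bounds

Write $\Delta(x)=f(x)-f(x^\star)$ and $b_j=\|\nabla_jf(y_k)\|_*$. Accuracy of the gradient answer gives $\langle\nabla f(y_k),s_j\rangle\le-b_j+2\nu$.

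### E.1 Proof of Proposition 5.1

Star-convexity makes $t\mapsto\Delta(x^\star+t(x-x^\star))/t$ nondecreasing for $t>0$. Hence $\Delta(y_k+\beta_kx^\star)\le(1-\beta_k)\Delta(x_k)$. The lower smoothness inequality at $y_k$ then gives
$$\Delta(y_k)\le(1-\beta_k)\Delta(x_k)+\beta_k\sum_jD_jb_j+\tfrac L2\beta_k^2.\tag{12}$$
This needs no bound on $\|x_k\|_D$.

For the update with known radii, the upper smoothness inequality and (12) yield
$$\Delta(x_{k+1})\le(1-\beta_k)\Delta(x_k)+L\beta_k^2+2J\nu\beta_k .$$

For nonnegative $c_1,c_2,c_3$, induction shows that
$$\Delta_{k+1}\le(1-\beta_k)\Delta_k+c_1\beta_k^2+c_2\beta_k+c_3\quad\Longrightarrow\quad\Delta_K\le\frac{4c_1}{K+2}+c_2+Kc_3\tag{13}$$
for every $K\ge1$. This proves the claim. **Q.E.D.**

### E.2 Proof of Theorem 5.2

All three scores satisfy
$$f(y_k+\eta s_j)-f(y_k)-2\nu\le U(j,\eta)\le-\eta(b_j-4\nu)+\frac{L\eta^2}{D_j^2}+2\nu.\tag{14}$$
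For (a), use the accuracy of the values and smoothness. For (b), use convexity on the left and the Lipschitz bound on the gradient on the right. For (c), use single-layer smoothness and $L_j\le L/D_j^2$.

Let $\beta\in[1/(JK),1]$, and choose $j$ to maximize $D_j(b_j-4\nu)$. If the maximum is positive, choose $\eta\in\mathcal G\cap[\beta JD_j,2\beta JD_j]$. Otherwise choose $\eta=0$. The score selected by the algorithm is at most the score of this pair, so (14) gives
$$f(x_{k+1})\le f(y_k)-\beta\sum_jD_jb_j+4J\nu\beta+4J^2L\beta^2+4\nu.\tag{15}$$

For the star-convex claim, take $\beta=\beta_k$ and add (12). Then apply (13) with $c_1=5J^2L$, $c_2=4J\nu$ and $c_3=4\nu$.

For the non-convex claim, take $y_k=x_k$ and $\beta=1/(J\sqrt K)$. Sum (15) over $k$ and divide by $\beta K$. **Q.E.D.**

### E.3 Proof of Theorem 5.3

Initialize $R_j=1$ for all $j$. Let $K$ be the smallest integer exceeding $64\rho^2J^4L/\varepsilon$.

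A phase starts at zero and makes $K$ steps. At a point $x$ with answer $G$, put $\Gamma=\max_jR_j\|G^{(j)}\|_2$ and record a maximizing layer. Stop if $\Gamma=0$. Otherwise update every layer by
$$x^{(j)}\leftarrow\Pi_j\Big(x^{(j)}-\frac{\rho R_j^2}{\sqrt K\,\Gamma}\,G^{(j)}\Big),$$
where $\Pi_j$ projects onto the Euclidean ball of radius $\rho R_j$. At the end of the phase, halve $R_j$ for a layer recorded most often.

Suppose that every query has $\Delta\ge\varepsilon$. We show that $R\ge D$ is preserved.

If $R\ge D$ at the start of a phase, the balls contain $x^\star$. Star-convexity gives, at every query,
$$\langle G,x-x^\star\rangle\ge\Delta-2J\rho\nu\ge\Delta/2>0 .$$
In particular, $\Gamma>0$. Expanding $\sum_j\|x^{(j)}-x^{\star(j)}\|_2^2/R_j^2$ and telescoping over the phase gives
$$\sum_{\text{steps}}\frac{\langle G,x-x^\star\rangle}{\Gamma}\le J\rho\sqrt K.\tag{16}$$

Smoothness and global minimality imply $\|\nabla f(x)\|_{D,*}\le\sqrt{2L\Delta}$. Thus
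$$D_j\|G^{(j)}\|_2\le\sqrt{2L\Delta}+\nu\le2\sqrt{L\Delta}.$$

Suppose that the layer chosen for halving has $D_j>R_j/2$. On the at least $K/J$ steps where it was recorded, $\Gamma\le4\sqrt{L\Delta}$. Each of these steps contributes at least $\sqrt{\varepsilon/L}/8$ to (16), and the other contributions are positive. This forces $K\le64\rho^2J^4L/\varepsilon$, a contradiction.

Hence $R\ge D$ after every phase. Since $D_j\ge1/M$, at most $J\log_2M$ phases can finish without a query of suboptimality below $\varepsilon$. **Q.E.D.**
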